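# Price Lowering and Item Withholding: Tight Revenue Bounds for Item Pricing with Few Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much revenue static item pricing can guarantee when it uses at most $r$ distinct prices. The seller knows the valuations and may withhold goods, the buyers arrive in a worst-case order, and revenue is compared with the optimum welfare. For $m$ goods with average supply $k$ and XoS buyers, Anshelevich and Sekar obtained an $O(\log^2(mk))$-approximation with unrestricted prices.

Our main result is an XoS market in which every pricing with $r$ distinct prices loses a factor of $(1-o(1))Q$, where
$$Q=\frac{\ln m\,(\ln m+2\ln k)}{2r\ln\ln m},$$
provided that $\ln k\le m^{o(1)}$. We also prove the matching upper bound $(1+o(1))Q+O(\log(mk))$. In this range of $k$, therefore, $\Theta(\log m/\log\log m)$ distinct prices are necessary and sufficient for the best possible factor $\Theta(\log(mk))$. For $r=1$ the upper bound holds for all subadditive buyers, so a single price on a well-chosen set of goods already beats the log-squared guarantee. For submodular buyers, a single price achieves $O(\log(mk))$.

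## 1 Introduction

A seller who uses *static item pricing* attaches a price to each good and then lets the buyers choose. We consider the sequential form of this mechanism, in which buyers arrive one at a time and take their favorite bundles from what is left. As formulated by Anshelevich and Sekar [1], it gives the seller two instruments.

- **Pricing.** Different goods may carry different prices.
- **Withholding.** The seller may offer less than the full supply of a good, or none of it.

Their Item Halving algorithm uses both. For XoS buyers, it collects as revenue an $\Omega(1/\log^2(mk))$ fraction of the optimum welfare. We ask how far this guarantee can be improved, and how many distinct prices each improvement requires.

**Landscape of Bounds for Static Prices.** For unit supply, a factor of $\Omega(\log m)$ is unavoidable whatever the prices [2, 8]. If all goods must be offered at one common price, the loss rises to $2^{\Omega(\sqrt{\log m})}$, even for known XoS valuations [3]. This bound is the reason given in [1] for pricing goods individually. However, it concerns a seller who has given up both instruments. We show that withholding alone brings the loss below $\log^2 m$, and we find what each further price is worth.

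### 1.1 Summary of Contributions

Write $L=\ln(mk)$, and let $Q$ be as in the abstract. Asymptotic statements are for $m\to\infty$.

> **(Main Result)** Suppose that $\ln k\le m^{o(1)}$. For XoS buyers, the worst-case ratio of the optimum welfare to the revenue that can be guaranteed with $r$ distinct prices is $\Theta(Q+L)$. It is $(1\pm o(1))Q$ when $r=o(\log m/\log\log m)$.

| Buyers | Distinct prices | Worst-case ratio | Theorems |
|---|---|---|---|
| XoS | any $r$ | $\Theta(Q+L)$ | 3.1, 4.3 |
| XoS | $r=o(\log m/\log\log m)$ | $(1\pm o(1))Q$ | 3.1, 4.3 |
| Subadditive | $r=1$ | $(1\pm o(1))Q$ | 3.1, 4.2 |
| Subadditive | $r\le \ln m/(\ln\ln m)^2$ | $\Theta(Q)$ | 3.1, 5.2 |
| Submodular | any $r$ | $\Theta(L)$ | 5.1 |

*Table 1. The lower bounds involving $Q$ assume $\ln k\le m^{o(1)}$. The upper bounds hold for every $k$.*

**Lower Bounds: The Cost of Using Few Prices.** For unit supply, $Q=\ln^2m/(2r\ln\ln m)$. Thus any constant number of prices can improve on [1] by a factor of order $\log\log m$, and by no more. The lower bound holds against a seller who knows the arrival order, chooses arbitrary supply limits, and breaks the buyers' ties. For unit supply and $r\le\ln m$, it holds even with identical buyers, so control over the order does not help (Theorem 3.2). We also show that the log-squared analysis of Item Halving itself is tight, already for one buyer (Proposition 3.3).

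**Price Lowering: Matching Upper Bounds.** Our upper bounds come from a simulation that the seller performs before the market opens. She lowers the prices gradually, reruns the market at each step, and permanently withholds every good that sells out. One of the simulated offers must have high revenue.

With one price, this gives the factor $O(\log(mk)\log m/\log\log m)$ for subadditive buyers. It was asked in [1] whether the log-squared bound extends to this class at the cost of another logarithm. No such cost is needed. When all arrival orders are possible, our upper bounds are existence results, as is the corresponding bound in [1]. Section 4.4 discusses computation for a given list of orders.

### 1.2 Related Work

The closest lower bounds are those of Balcan, Blum and Mansour [2] and of Chakraborty, Huang and Khanna [3] for a uniform price on all goods. We borrow their idea that an early buyer removes a few goods and so diverts a later buyer to a cheaper bundle. Making the buyers identical in order to neutralize the arrival order also appears in [3]. Our construction must in addition survive withholding and several prices.

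For subadditive buyers with unit supply, [2] gives a static $2^{O(\sqrt{\log m\log\log m})}$-approximation. For a uniform price that may change between buyers, [3] gives bounds of $O(\log^2m)$ and $\Omega((\log m/\log\log m)^2)$. That class of mechanisms is incomparable with ours. The algorithms of [2, 3] need far less information about the valuations than those of [1] or this paper. Chawla et al. [4] obtain logarithmic guarantees for subadditive buyers using buyer-specific prices and a different benchmark.

Our upper bounds use three known ideas. Converting utility into revenue by scaling prices comes from [2, 5]. Prices proportional to supporting XoS clauses come from Feldman, Gravin and Lucier [7], and are also used in [1]. The minimax argument and recursion in Theorem 5.2 are adapted from Dütting, Kesselheim and Lucier [6].

Finally, prices have recently been counted in other senses. Huang [9] limits the number of prices across copies of one good in welfare maximization, while Jin and Li [10] limit the number of prices across buyers. Here each good has one price, and we count prices across goods.

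## 2 Model and Preliminaries

A market has a set $\mathcal I$ of at most $m$ goods. Good $i$ has $k_i\ge1$ copies, and $\sum_ik_i\le mk$ for a positive integer $k$. Each buyer $j$ takes at most one copy of each good, and has a monotone valuation $v_j:2^{\mathcal I}\to\mathbb R_{\ge0}$ with $v_j(\emptyset)=0$. For a vector $\vec p$ indexed by goods, we write $p(S)=\sum_{i\in S}p_i$.

A valuation is *submodular* if its marginal values are nonincreasing. It is *XoS* if it is a maximum of nonnegative additive functions, called clauses. It is *subadditive* if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$. Each class is contained in the next, and all valuations in this paper are subadditive.

Let $\mathrm{OPT}$ be the maximum welfare of a feasible allocation. Let $V=\max_{i,j}v_j(\{i\})$, so that $V\le\mathrm{OPT}$. We ignore the trivial case $V=0$. Throughout, $m$ is sufficiently large and
$$w=\ln m,\qquad L=\ln(mk),\qquad Q_B=\frac{w(L-w/2)}{r\ln B},\qquad Q=Q_w .$$
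Since $L\ge w$, we have $Q_B=\Theta(wL/(r\ln B))$. All hidden constants are absolute.

### 2.1 Pricing Mechanisms with Few Prices

An *offer* specifies a price $p_i\ge0$ and a supply limit $q_i\in\{0,\dots,k_i\}$ for each good. It is an *$r$-price offer* if the goods with $q_i>0$ carry at most $r$ distinct prices. In a *run* of an offer, the buyers arrive in some order, and each buys a bundle $S$ of available goods that maximizes $v_j(S)-p(S)$. Good $i$ *sells out* when $q_i$ copies have been bought.

The *guarantee* of an offer is its least revenue over all runs. Let $R_r$ be the supremum of the guarantees of $r$-price offers. We study the worst case of $\mathrm{OPT}/R_r$.

### 2.2 Charging Utility to Payments

For a set $A$ of goods, let
$$u_j(A,\vec p)=\max_{S\subseteq A}\{v_j(S)-p(S)\}.$$
A scalar in place of $\vec p$ denotes a uniform price.

A *trial* $(A,\vec p)$ is a least-revenue run of the offer that supplies every copy of the goods in $A$ at prices $\vec p$, and nothing else. Its *leftover* is the set of goods in $A$ that do not sell out. All our trials use at most $r$ prices, so each has revenue at most $R:=R_r$.

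**Lemma 2.1.** *Consider a trial $(A,\vec p)$ with leftover $A'$, in which buyer $j$ pays $\mathrm{pay}_j$. Then $\sum_{i\in A\setminus A'}k_ip_i\le R$. Moreover, if $\vec p\,'\le(1+\epsilon)\vec p$ on $A$, then*
$$u_j(A',\vec p)\le u_j(A,\vec p\,')+\epsilon\,\mathrm{pay}_j .$$

*Proof.* The first sum is part of the revenue. Let $S_j\subseteq A$ be the bundle that $j$ buys. All goods in $A'$ were available to her, so
$$u_j(A',\vec p)\le v_j(S_j)-p(S_j)\le v_j(S_j)-p'(S_j)+\epsilon\, p(S_j)\le u_j(A,\vec p\,')+\epsilon\,\mathrm{pay}_j.\qquad\square$$

## 3 Lower Bounds via Blocking for XoS Buyers

**Theorem 3.1 (Main Lower Bound).** *Suppose that $\ln k\le m^{o(1)}$. For every $r\ge1$, there are an XoS market and an arrival order in which every $r$-price offer, under any tie-breaking, earns at most*
$$\frac{\mathrm{OPT}}{\max\{L,\ (1-o(1))Q\}} .$$

The order does not depend on the offer, so the bound also applies to randomized offers.

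### Lower Bounds with Withholding: Challenges and Techniques

A seller who can withhold goods will remove any particular good that distracts a buyer. We therefore make *every* good a distraction: each main buyer has a fixed fallback value for any nonempty bundle.

The welfare comes from a second, additive clause, whose value is spread over many scales. A good that is priced far below its scale is taken by a low-value blocker. A good that is priced above its scale is not worth buying through the additive clause. Each price is thus useful on only $O(\log\log m)$ scales, and we choose the fallback so that it beats everything that $r$ prices can reach.

### Proof of Theorem 3.1

We first construct the market for the bound $(1-o(1))Q$, assuming $r\le w$. We then bound its welfare and its revenue.

**The Market.** Set
$$\alpha=\frac1{r(1+\log_2w)},\qquad n=\Big\lfloor\frac m{6wL}\Big\rfloor .$$
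The assumption on $k$ gives $\ln n=(1-o(1))w$. The goods belong to *levels* $s=1,\dots,\lfloor\log_2(nk)\rfloor$, and a good $i$ of level $s$ has *weight* $a_i=2^{-s}$.

There are *main buyers* $j=1,\dots,nk$. Buyer $j$ has a target bundle $G_j$ that contains $n_{j,s}$ goods of level $s$, where
$$n_{j,s}=\begin{cases}\lfloor\alpha2^s/j\rfloor&\text{if }j\ge2^s/n,\\0&\text{otherwise.}\end{cases}$$
Thus $n_{j,s}\le n$, and the number of copies needed at level $s$ is
$$D_s:=\sum_jn_{j,s}\le\alpha2^s\sum_{2^s/n\le j\le2^s}\frac1j\le\alpha2^s(1+\ln n)\le2\alpha w2^s.\tag{1}$$

To form the bundles, arrange $\lceil2nw\rceil$ goods of level $s$ in a cycle, and deal the next $n_{j,s}$ of them to each buyer $j$ in turn. No buyer receives a good twice. Since $D_s\le2wnk$, no good is dealt more than $k$ times. Let $k_i$ be the number of times that good $i$ is dealt, and discard the goods that are never dealt. There are at most $2L\cdot3nw\le m$ goods and at most $mk$ copies.

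Main buyer $j$ has the valuation
$$v_j(S)=\max\{1/j,\ a(S\cap G_j)\}\qquad(S\ne\emptyset).$$
This is the maximum of a unit-demand valuation and an additive one, so it is XoS. In addition, each good $i$ has $k_i$ *blockers*, who value good $i$ at $a_i/w$ and value nothing else. The blockers arrive first, followed by the main buyers in the order $1,2,\dots$

**Welfare.** The allocation $(G_j)_j$ is feasible, so $\mathrm{OPT}\ge\sum_sD_s2^{-s}$. For $x\ge1$ and $y>0$, we have $\sum_{x\le j\le y}1/j\ge\ln(y/(2x))$. Taking $x=\max\{1,2^s/n\}$ and $y=\alpha2^s$ gives
$$D_s2^{-s}\ge\sum_{x\le j\le y}\Big(\frac\alpha j-2^{-s}\Big)\ge\alpha\Big(\min\{s\ln2,\ln n\}-\ln\frac{2e}\alpha\Big).$$
Since $r\le w$, we have $\ln(2e/\alpha)=O(\ln w)$. Summing over the levels and comparing with an integral,
$$\mathrm{OPT}\ge\frac\alpha{\ln2}\left(\ln n\Big(\frac{\ln n}2+\ln k\Big)-O(L\ln w)\right)=(1-o(1))Q.$$

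**Revenue from the Blockers.** Fix an $r$-price offer. A blocker pays only for her own good, and only if $p_i\le a_i/w$. For one price $p>0$, such goods lie in levels with $2^s\le1/(wp)$. By (1), these levels contain at most $4\alpha/p$ copies. The blockers therefore pay at most $4\alpha r=o(1)$ in total.

An offered good with $p_i<a_i/w$ is bought by each of its $k_i\ge q_i$ blockers who finds it available. Hence every good that remains for the main buyers has $p_i\ge a_i/w>0$.

**Revenue from the Main Buyers.** Call an offered good *exposed* if $a_i/w\le p_i\le a_i$. One price exposes goods in at most $1+\log_2w$ levels, so the exposed goods lie in at most $1/\alpha$ levels. Each level contributes weight at most $\alpha/j$ to $G_j$. The exposed goods of $G_j$ thus have total weight at most $1/j$.

Suppose that buyer $j$ buys $S\neq\emptyset$. If $a(S\cap G_j)>1/j$, then $S\cap G_j$ contains a good that is not exposed. This good has $p_i>a_i$, so dropping it would strictly increase her utility. Consequently $v_j(S)=1/j$. Any single good gives her at least this value. She therefore pays exactly the lowest price still available, and this price is at most $1/j$.

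The lowest available price never decreases. If $j^*$ is the last main buyer to buy anything, then at most $j^*$ main buyers pay, and each pays at most $1/j^*$. The total revenue, including the blockers, is at most $1+o(1)$.

**Wrapping up the Proof.** The bound $L$ comes from the classical harmonic example (cf. [8]). Take $m$ goods with $k$ copies each, and let buyer $j=1,\dots,mk$ value every nonempty bundle at $1/j$. The optimum welfare exceeds $L$. In the order $1,2,\dots$, each purchaser again pays the lowest available price, so every offer earns at most $1$.

If $r\le w$, use whichever market gives the larger ratio. If $r>w$, then $Q<L$ and the harmonic example suffices. $\square$

### Two Further Lower Bounds

The following statements are proved in the Appendix.

**Theorem 3.2 (Identical Buyers).** *Let $k=1$ and $r\le\ln m$. There is a market with $\lceil\ln^3m\rceil$ buyers who share one XoS valuation, in which every run of every $r$-price offer earns at most $(1+o(1))\,\mathrm{OPT}/Q$.*

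**Proposition 3.3.** *For infinitely many $m$, there is a unit-supply market with one XoS buyer and the following property. Started from an optimal allocation, the Item Halving algorithm of [1] produces only offers with revenue at most $(1+o(1))\,\mathrm{OPT}/\log_2^2m$, although $R_1=(1-o(1))\,\mathrm{OPT}$.*

## 4 Matching Upper Bounds via Price Lowering

### 4.1 Price Lowering Framework

Fix $\epsilon\in(0,1]$, and let $\rho_t=V(1+\epsilon)^{-t}$ for every integer $t$.

> **Core Algorithm**
> 1. Set $A_t=\mathcal I$ for all $t\le0$.
> 2. For $t=1,2,\dots$, run the trial $(A_{t-1},\rho_t)$ and let $A_t$ be its leftover.

Each trial starts afresh, with all the buyers and with the full supply of the offered goods. We will use only the first $O(L/\epsilon)$ trials.

Let $\phi_j(t)$ be $\epsilon$ times the total payment of buyer $j$ in trials $1,\dots,t$, with $\phi_j(t)=0$ for $t\le0$. This function is nondecreasing. By subadditivity, $u_j(\mathcal I,\rho_t)=0$ for $t\le0$. Lemma 2.1 and induction give
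$$u_j(A_t,\rho_t)\le\phi_j(t),\qquad\sum_j\phi_j(t)\le\epsilon R\max\{t,0\}.\tag{2}$$

We will divide the goods into bands according to price, and bound a buyer's utility on each band separately. The next lemma combines these bounds. Its point is that a bundle has at most $m$ goods, so only the bands within a factor of about $m$ of its highest price need separate treatment.

**Lemma 4.1.** *Let $\ell$ be a positive integer such that $h=\ell\ln(1+\epsilon)$ lies in $[\frac12\ln w,\,6w]$, and let $K=\lceil(L+\ln w)/h\rceil$. Let $F_0,\dots,F_K$ be disjoint sets of goods with union $F$. Suppose that prices $\vec y$ and numbers $\psi_{j,b}\ge0$ satisfy, for all $b$ and $j$:*

1. *$F_b\subseteq A_{(b-3)\ell}$;*
2. *$y_i\ge\rho_{(b+1)\ell}$ for every $i\in F_b$;*
3. *$u_j(F_b,\vec y)\le\phi_j(b\ell)+\psi_{j,b}$.*

*Then*
$$\sum_ju_j(F,2\vec y)\le\Big((1+\epsilon)\frac{w(L-w/2)}h+O(L)\Big)R+\sum_{j,b}\psi_{j,b}.$$

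*Proof.* The choice of $K$ gives
$$\rho_{K\ell}\le\frac V{wmk},\qquad Kh\le L+3h=O(L).\tag{3}$$
Let $g=\lceil w/h\rceil+4$. Fix a buyer $j$ and a nonempty $S\subseteq F$. Let $b_0$ be the least index with $S\cap F_{b_0}\ne\emptyset$, and put $b_1=b_0+g$. For $b_0\le b<b_1$ with $b\le K$, condition 3 gives
$$v_j(S\cap F_b)\le\phi_j(b\ell)+\psi_{j,b}+y(S\cap F_b).$$

If $b_1\le K$, the rest of $S$ lies in $A_{(b_1-3)\ell}$ by condition 1. By condition 2,
$$\rho_{(b_1-3)\ell}\le e^{-w}\rho_{(b_0+1)\ell}\le y(S)/m .$$
So (2) bounds the value of this remaining part by $\phi_j(b_1\ell)+y(S)$.

These estimates involve at most $g+1$ terms $\phi_j(b\ell)$, with distinct indices $b\le K$. Subadditivity and the monotonicity of $\phi_j$ now yield
$$u_j(F,2\vec y)\le\sum_{c=0}^{g}\phi_j((K-c)\ell)+\sum_b\psi_{j,b}.$$
By (2), (3) and the inequality $\epsilon\le(1+\epsilon)\ln(1+\epsilon)$,
$$\sum_j\phi_j((K-c)\ell)\le(1+\epsilon)R\max\{L-(c-3)h,\,0\}.$$
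The maxima with $1\le c-3\le w/h$ sum to at most $\frac1h\int_0^w(L-x)\,dx=w(L-w/2)/h$. There are at most six other values of $c$, and each of their maxima is $O(L)$. $\square$

### 4.2 One Price for Subadditive Buyers

**Theorem 4.2.** *For subadditive buyers, $r=1$ and every $k$, we have $\mathrm{OPT}\le(1+o(1))\,Q\,R_1$.*

*Proof.* Take $\epsilon=(\ln w)^{-1/3}$, $B=w/\ln w$ and $\ell=\lceil\ln B/\ln(1+\epsilon)\rceil$, so that $B\le(1+\epsilon)^\ell\le2B$. Define $h$ and $K$ as in Lemma 4.1. We group the goods by the time at which they sell out:
$$F_b=A_{b\ell}\setminus A_{(b+1)\ell}\quad(0\le b<K),\qquad F_K=A_{K\ell}.$$
Set $y_i=\rho_{b\ell}$ for $i\in F_b$. By (2), Lemma 4.1 applies with $\psi_{j,b}=0$ and $F=\mathcal I$. Since $h=(1-o(1))\ln w$ and $L=o(Q)$, it gives
$$\sum_ju_j(\mathcal I,2\vec y)\le(1+o(1))QR .$$

For $b<K$, a good of $F_b$ sells out in some trial $b\ell+s$ with $1\le s\le\ell$, at the price $y_i(1+\epsilon)^{-s}$. Lemma 2.1 therefore gives
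$$\sum_{i\in F_b}k_iy_i\le R\sum_{s=1}^\ell(1+\epsilon)^s\le4BR/\epsilon.$$
By (3), the goods of $F_K$ contribute at most $V/w$. Also, $KB/\epsilon=O(Q/(\epsilon\ln w))=o(Q)$. Hence
$$\mathrm{OPT}\le\sum_ju_j(\mathcal I,2\vec y)+2\sum_ik_iy_i\le(1+o(1))QR+2V/w .$$
The theorem follows because $V\le\mathrm{OPT}$. $\square$

### 4.3 Several Prices for XoS Buyers

**Theorem 4.3.** *For XoS buyers and every $r$ and $k$, we have $\mathrm{OPT}\le\big((1+o(1))Q+O(L)\big)R_r$.*

With $r$ prices we can make the bands $r$ times wider. The following claim does this for arbitrary reference prices $\vec y$. It says that after a cheap set of goods is removed, little utility remains at the prices $2\vec y$.

**Claim 4.4.** *Suppose that the buyers are subadditive. Let $\epsilon\in(0,1]$ and $\sqrt w\le B\le m^2$, and let $y_i\ge V/(wmk)$ for all $i$. There is a set $T\subseteq\mathcal I$ such that*
$$\sum_ju_j(\mathcal I\setminus T,2\vec y)\le\big((1+\epsilon)Q_B+O(L)\big)R,\tag{4}$$
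$$\sum_{i\in T}k_iy_i\le O\Big(\frac B{\epsilon w}\Big)(Q_B+L)R.\tag{5}$$

*Proof.* We may assume that $r\le\lceil w/\ln B\rceil$. Otherwise we use only that many prices, and the corresponding value of $Q_B$ is at most $L$. Let $\tau=\lceil\ln B/\ln(1+\epsilon)\rceil$ and $\ell=r\tau$. Define $h$ and $K$ as in Lemma 4.1. Then
$$\tfrac12\ln w\le r\ln B\le h\le2r\ln B\le6w.$$

**Bands.** By subadditivity, a good with $y_i>V$ never increases a buyer's utility. We leave such goods out of $T$ and ignore them. For every other good, let $x_i$ be the least multiple of $\tau$ with $\rho_{x_i}\le y_i$. By (3), $0\le x_i\le K\ell$.

Let $I_b=\{i:b\ell\le x_i<(b+1)\ell\}$ for $0\le b\le K$. On $I_b$ the index $x_i$ takes at most $r$ values. Since $y_i<\rho_{x_i-\tau}\le\rho_{(b-1)\ell}$ and $e^{2h}\ge w$, each $i\in I_b$ satisfies
$$y_i\le2B\rho_{x_i},\qquad y_i\le\rho_{(b-3)\ell}/w.\tag{6}$$

**Additional Trials.** For each $b$, define prices on $I_b$ by
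$$p_i^{(s)}=\min\{\rho_{(b-3)\ell},\ (1+\epsilon)^s\rho_{x_i}\},\qquad s=4\ell,\dots,0 .$$
Each of these vectors has at most $r$ distinct entries. The first is the uniform price $\rho_{(b-3)\ell}$, the last is at most $\vec y$, and $\vec p^{\,(s+1)}\le(1+\epsilon)\vec p^{\,(s)}$.

Starting from the set $I_b\cap A_{(b-3)\ell}$, run trials for $s=4\ell-1,\dots,0$, each on the leftover of the previous one. These trials do not affect the core algorithm. Let $F_b$ be the final leftover, and let $\psi_{j,b}$ be $\epsilon$ times the total payment of buyer $j$ in these trials. Put $T=\bigcup_b(I_b\setminus F_b)$. Including the first $K\ell$ trials of the core algorithm, we have run $O(L/\epsilon)$ trials in all, by (3).

**Utility.** By (2) and repeated use of Lemma 2.1,
$$u_j(F_b,\vec y)\le\phi_j((b-3)\ell)+\psi_{j,b}.$$
All three conditions of Lemma 4.1 thus hold. Since $\sum_{j,b}\psi_{j,b}=O(L)R$ and $h\ge r\ln B$, we obtain (4).

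**Removed Goods.** A good $i\in I_b\setminus F_b$ sold out either in a core trial $t\le(b-3)\ell$ or in an additional trial for band $b$. If its price in that trial was at least $\rho_{(b-3)\ell}$, then by (6) the price was at least $wy_i$. By Lemma 2.1, such goods contribute $O(LR/(\epsilon w))$ in total to the left side of (5).

Otherwise the good sold out in an additional trial $s$ at the price $(1+\epsilon)^s\rho_{x_i}$, so that $y_i\le2B(1+\epsilon)^{-s}p_i^{(s)}$. Such goods contribute at most $4BR/\epsilon$ per band. There are $K+1=O(L/h)=O(Q_B/w)$ bands, and (5) follows. $\square$

**Proof of Theorem 4.3.** Let $(O_j)_j$ be an optimal allocation. For each buyer, choose a clause $c_j$ with $c_j(O_j)=v_j(O_j)$. Put $z_i=\sum_{j:\,i\in O_j}c_j(i)$, so that $z(\mathcal I)=\mathrm{OPT}$. Apply Claim 4.4 with
$$\epsilon=(\ln w)^{-1/3},\qquad B=\frac w{\ln w},\qquad y_i=\frac{\epsilon z_i}{k_i}+\frac V{wmk}.$$
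Since $v_j(O_j\setminus T)\ge c_j(O_j\setminus T)$,
$$\mathrm{OPT}-z(T)\le\sum_jv_j(O_j\setminus T)\le\sum_ju_j(\mathcal I\setminus T,2\vec y)+2\epsilon\,\mathrm{OPT}+\frac{2V}w .$$
By (5),
$$z(T)\le\frac1\epsilon\sum_{i\in T}k_iy_i=O\Big(\frac1{\epsilon^2\ln w}\Big)(Q_B+L)R=o(Q_B+L)R.$$
Combining these inequalities with (4), $Q_B=(1+o(1))Q$ and $V\le\mathrm{OPT}$ proves the theorem. $\square$

Theorems 3.1 and 4.3 together give the Main Result, because $Q/L=\Theta(w/(r\ln w))$.

### 4.4 Computing the Prices

The proofs above hold whichever run is used in each trial, with $R$ equal to the largest revenue among the trials. Suppose that the possible arrival orders form a given list $\Pi$, and that ties are broken by the buyers' demand oracles. We may then let each trial use the worst order in $\Pi$, and return the offer whose trial earned the most.

This attains the guarantee of Theorem 4.2 for every order in $\Pi$, using only singleton values and polynomially many demand queries. The same holds for Theorem 4.3 if we are also given XoS oracles and an allocation of welfare at least $V$. That allocation's welfare then replaces $\mathrm{OPT}$.

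## 5 Price Lowering applied to Submodular and Subadditive Buyers

We first show that the need for many prices disappears when XoS is replaced by submodular.

**Theorem 5.1.** *For submodular buyers, $\mathrm{OPT}\le8\lceil\log_2(2mk)\rceil R_1$. There are submodular markets with $\mathrm{OPT}\ge LR_r$ for every $r$.*

*Proof.* The harmonic example in Section 3 is submodular, which gives the second statement. For the first, run the core algorithm with $\epsilon=1$ for $n=\lceil\log_2(2mk)\rceil$ trials. Let $S_j^t$ be the purchase of buyer $j$ in trial $t$, with $S_j^0=\emptyset$, and let $X_j=\bigcup_tS_j^t$.

Every good of $A_t$ has marginal value at most $\rho_t$ with respect to $S_j^t$. For $t\ge1$ this holds because the good was available to $j$, and for $t=0$ it holds by the definition of $V$. Since $S_j^t\subseteq A_{t-1}$, submodularity gives
$$\sum_jv_j(X_j)\le\sum_j\sum_{t=1}^n\rho_{t-1}|S_j^t|\le2nR.$$

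Let $t(i)\le n$ be the last index with $i\in A_{t(i)}$. The marginal value of $i$ with respect to $X_j$ is at most $\rho_{t(i)}$. If $t(i)<n$, then $i$ sells out in the next trial at half this price. Therefore
$$\mathrm{OPT}\le\sum_jv_j(X_j)+\sum_ik_i\rho_{t(i)}\le4nR+mk\rho_n\le4nR+\mathrm{OPT}/2.\qquad\square$$

In the other direction, subadditive buyers are at most a constant factor harder than XoS buyers whenever $r\le\ln m/(\ln\ln m)^2$ and $\ln k\le m^{o(1)}$. This follows from Theorem 3.1 and the next result.

**Theorem 5.2.** *For subadditive buyers and every $r$ and $k$, we have $\mathrm{OPT}\le O(Q+L\ln\ln m)\,R_r$.*

*Proof.* Following [6], call random bundles $(S_j)_j$ a *$\theta$-allocation* if $\sum_j\Pr[i\in S_j]\le\theta k_i$ for every good $i$. Let $f(\theta)$ be the largest value of $\sum_j\mathbb E[v_j(S_j)]$ over $\theta$-allocations. Then $f(1)\ge\mathrm{OPT}$.

Fix $B\in[\sqrt w,m^2]$, and set $\theta=w/B^2\le1$ and $\epsilon=1$. Let $\Lambda_B=C(Q_B+L)R$, where the absolute constant $C$ makes the right sides of (4) and (5) at most $\Lambda_B$ and $(B/w)\Lambda_B$ respectively. Call a set $T$ *effective* if every $\theta$-allocation satisfies
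$$\sum_j\mathbb E[v_j(S_j\setminus T)]\le3\Lambda_B+2V/w .$$

Given a probability vector $\lambda$ on the goods, apply Claim 4.4 with
$$y_i=\frac{\lambda_i\Lambda_B}{\theta k_i}+\frac V{wmk}.$$
At the prices $2\vec y$, a $\theta$-allocation costs at most $2\Lambda_B+2V/w$ in expectation. The resulting set $T$ is therefore effective by (4). By (5), it satisfies $\lambda(T)\le\theta B/w=1/B$.

By the minimax theorem, there is a distribution over effective sets with $\Pr[i\in T]\le1/B$ for all $i$. Draw $T$ independently of an optimal $\theta$-allocation $(S_j)_j$. Then $(S_j\cap T)_j$ is a $(\theta/B)$-allocation, and subadditivity gives
$$f(w/B^2)\le3\Lambda_B+2V/w+f(w/B^3).\tag{7}$$
If $B>m$, then $\mathbb E|T|<1$. In that case the empty set is effective, and the last term of (7) can be dropped.

Apply (7) with $B_0=\sqrt w$ and $B_{t+1}=B_t^{3/2}$, stopping at the first $B_t>m$. This takes $O(\ln w)$ steps, and every $B_t$ used is at most $m^{3/2}$. Since $Q_{B_t}=2(2/3)^tQ$, summing gives
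$$\mathrm{OPT}\le f(1)\le O(Q+L\ln w)R+O(V\ln w/w).$$
The last term is $o(\mathrm{OPT})$. $\square$

## 6 Conclusion and Open Questions

For XoS buyers with unit supply, the worth of the seller's two instruments can now be compared. A single price without withholding loses $2^{\Omega(\sqrt{\log m})}$ [3]. Withholding reduces the loss to $(\frac12+o(1))\ln^2m/\ln\ln m$. Using $r$ prices divides this loss by $r$, until it reaches order $\log m$.

Our arguments leave three questions unresolved. First, for subadditive buyers and fixed $r\ge2$, is the leading constant the same as for XoS buyers? Second, Theorem 3.1 uses a particular order, and Theorem 3.2 removes this dependence only for unit supply. Is the trade-off better under uniformly random arrival when $k$ is superpolynomial in $m$? Third, can polynomially many demand queries find a single-price offer that meets the bound of Theorem 4.2 in all arrival orders?

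## Appendix A: Proof of Theorem 3.2

Let $\alpha$ be as in Section 3, and let $H_t=\sum_{i=1}^t1/i$. There are $N=\lceil w^3\rceil$ buyers and $N$ disjoint blocks of goods $J_1,\dots,J_N$. For every integer $s$ with $2\le s\le\log_2(m/(2Nw))$, each block contains
$$\lfloor\alpha(s\ln2-1)2^s\rfloor\le\alpha w2^s$$
goods of level $s$ and weight $a_i=2^{-s}$. There are at most $m$ goods in total. Rounding costs each block less than one unit of weight, and $Q\to\infty$ because $r\le w$. The weight of a block is therefore
$$W=(1-o(1))\frac{\alpha w^2}{2\ln2}=(1-o(1))Q\le w^2.$$

Every buyer has the valuation $v=\max_cv^c$, where
$$v^c(S)=\max\{H_{|S\cap J_c|},\ a(S\cap J_c)\}+a(S\setminus J_c)/w .$$
The function $H_{|S\cap J_c|}$ is submodular, and the XoS class is closed under sums and maxima, so $v$ is XoS. Giving one block to each buyer shows that $\mathrm{OPT}\ge NW$.

Fix an $r$-price offer, and define exposed goods as in Section 3. We claim that every set $S$ of $t\ge1$ exposed goods from one block satisfies
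$$a(S)\le H_t.\tag{8}$$
If $t\le4$, then $a(S)\le1$. Otherwise, $S$ meets at most $1/\alpha$ levels, and each level with $2^s\le t$ contributes at most $\alpha(\ln t-1)$. The remaining goods weigh less than $1/t$ each. Hence $a(S)\le\ln t$, which proves (8).

Now consider any run. When a buyer purchases $S$, choose an index $c$ with $v(S)=v^c(S)$, and call $J_c$ her *focus*. Then $S$ also maximizes her utility under $v^c$.

Outside her focus, she buys every available good with $p_i<a_i/w$, and only goods with $p_i\le a_i/w$. For a price $p>0$, a block contains at most $2\alpha/p$ goods with $a_i/w\ge p$. All purchases outside the buyers' focuses thus bring in at most $2\alpha rN=o(N)$.

Suppose that she buys $t\ge1$ goods inside her focus. There are two cases.

1. If $a(S\cap J_c)\le H_t$, then dropping one of these goods loses at most $1/t$ in value. She pays at most $1$ for them.
2. If $a(S\cap J_c)>H_t$, then dropping good $i$ loses at most $a_i$. Each of these goods has $p_i\le a_i$.

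Once the first buyer has left, every available good outside her focus has $p_i\ge a_i/w$. A purchase of the second kind in any other block would thus consist of exposed goods, contradicting (8). Purchases of the second kind are therefore confined to one block, and bring in at most $W$. The total revenue is at most $N+o(N)+W=(1+o(1))N$. $\square$

## Appendix B: Proof of Proposition 3.3

We recall how Item Halving operates for one buyer and unit supply. Let $\gamma=\log_2m$. The algorithm maintains a benchmark bundle, and offers its goods at $1/(2\gamma)$ times their values in a supporting clause. If more than half of them sell, the unsold goods form the next benchmark. Otherwise the sold goods do. After $\gamma-1$ rounds, it also considers selling the single most valuable good.

Let $m=2^{2n+1}$ with $n\ge3$, so that $\gamma=2n+1$. Take disjoint sets $C_1,\dots,C_n$ with $|C_t|=2^{n+t}$. The remaining goods are worthless. Put $\eta=1/(5\gamma)$. The buyer has a clause $a$ that spreads one unit of value evenly over each $C_t$. For every $t\ge2$, she also has a clause that spreads $t(1-\eta)$ evenly over $C_t$ alone. Then $\mathrm{OPT}=n$, and we start from the optimal bundle $C_1\cup\dots\cup C_n$.

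On the benchmark $C_1\cup\dots\cup C_t$, the only supporting clause is $a$, so each of these sets costs $1/(2\gamma)$. Clause $a$ gives utility at most $t-t/(2\gamma)$. For $t\ge2$, buying exactly $C_t$ gives utility $t-t\eta-1/(2\gamma)$, which is strictly larger and is the unique optimum. For $t=1$, the buyer takes $C_1$.

In either case, $C_t$ contains more than half of the benchmark, so the next benchmark is $C_1\cup\dots\cup C_{t-1}$. Every round thus earns at most $1/(2\gamma)$. So does the sale of one good, because $V\le2^{-n-1}\le1/(2\gamma)$. The loss is at least $2\gamma n=(1-o(1))\log_2^2m$.

On the other hand, offering only $C_n$ at a uniform price just below $n(1-\eta)/|C_n|$ sells all of $C_n$. This earns $(1-o(1))n$. $\square$
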